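# Globally Lipschitz Pullback Hessians and Flatness of Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which compact manifolds the pullbacks of smooth functions by the exponential map have globally Lipschitz Hessians. Stiefel manifolds have this property, with dimension-free constants. We prove that a torus, or any compact aspherical manifold, has it if and only if it is flat. The reason is a growth gap: on a non-flat torus of any dimension, the Jacobian determinant of the exponential map reaches order $R^2$ on tangent vectors of length at most $R$, and the exponent $2$ is optimal. We also show that the fundamental groups compatible with the property are exactly the finitely generated virtually abelian groups. No curvature assumption is made.

**Keywords:** Riemannian optimization, pullback Hessian, exponential map, flat manifold, growth gap, Stiefel manifold.

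## 1 Introduction

Many methods for minimizing a smooth function $f$ over a compact Riemannian manifold $\mathcal M$ work with the pullbacks
$$\hat f_x(\xi)=f(\mathrm{Retr}(x,\xi)),\qquad \xi\in\mathcal T_x\mathcal M,$$
where $\mathrm{Retr}$ is a retraction; see [1, 6, 25]. In a static trivialization [19], one fixes $x$ and minimizes $\hat f_x$ over the whole tangent space. The standard hypothesis for applying the cubic regularized Newton's method [21] to this function is
$$\|\nabla^2\hat f_x(\xi)-\nabla^2\hat f_x(\eta)\|_2\le L_H\|\xi-\eta\|,\qquad \forall \xi,\eta\in\mathcal T_x\mathcal M. \tag{1}$$
Zhang and Zhang [25] singled out its version at the origin, with $L_H$ independent of $x$:
$$\|\nabla^2\hat f_x(\xi)-\nabla^2\hat f_x(0)\|_2\le L_H\|\xi\|,\qquad \forall \xi\in\mathcal T_x\mathcal M. \tag{2}$$
They noted that compactness only provides a constant $L_H^R$ for $\|\xi\|\le R$, which is enough for their algorithm. They then proved that the polar retraction on the Stiefel manifold satisfies (2) with no restriction on $\xi$ [25, Proposition 4.1].

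Every compact Riemannian manifold has a canonical retraction, its exponential map. *On which manifolds do its pullbacks satisfy such a global bound?*

The optimization literature gives upper bounds for pullback constants on bounded sets [1, 11, 16, 20], and radius-independent bounds for compact matrix groups [18]. Closest to our question, Lezcano-Casado [20] observed that global bounds can fail on hyperbolic space, where geodesics diverge exponentially. This does not settle the case of a torus, where they may diverge only polynomially.

In geometry, a torus is known to be flat if its Ricci curvature is nonnegative [10], or if it has no conjugate points [8]. The asymptotic volume theorem of Burago and Ivanov [9] implies that it is flat if the Jacobian determinant of its exponential map is at most $1$. In dimension two, flat tori are also characterized by their polynomial entropy [4]. We know of no earlier result that deduces flatness in all dimensions from a merely bounded Jacobian.

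In this paper, we show that the bound $1$ can be replaced by $o(R^2)$, and that the exponent cannot be raised (Theorem 3.1 and Proposition 3.5). We deduce that on a non-flat aspherical manifold, (1) fails at almost every base point, even for linear $f$ (Theorem 3.7). For general compact manifolds, we determine the fundamental groups compatible with (1) (Theorem 3.9). For the weaker condition (2) our answer is partial: it forces flatness on tori up to dimension four, and on all aspherical manifolds up to dimension three (Corollary 3.8).

The main new step is the counting argument in Lemma 3.3. Like Croke [12], we integrate the Berger–Kazdan inequality over the geodesic flow. The principle that non-recurrence forces derivatives to grow appears in the work of Polterovich and Sodin on interval maps [23]. Our calibrations are standard in Aubry–Mather and weak KAM theory [2, 14], and the last step in the proof of Theorem 3.1 is the argument of [8].

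**Organization.** Section 2 relates pullbacks to the growth of the exponential map and states the results we quote. Section 3 proves the rigidity theorems. Section 4 verifies (1) on Stiefel manifolds, and Section 5 lists what remains open. The examples showing optimality are in Appendix A.

**Notations.** Throughout, $\mathcal M\subset\mathbb R^n$ is a smooth compact connected submanifold without boundary, of dimension $d\ge2$, with the induced metric. By Nash's theorem, this covers all compact Riemannian manifolds. We call $\mathcal M$ *aspherical* if its universal cover $\widetilde{\mathcal M}$ is contractible. The unit tangent bundle is $S\mathcal M$, the geodesic with initial velocity $v$ is $\gamma_v$, and the geodesic flow is $\phi_t$. This flow preserves the Liouville measure $dv$. The operator norm is $\|\cdot\|_2$, and $C$ denotes a constant that may change from line to line. From now on $\mathrm{Retr}(x,\cdot)=\mathrm{Exp}_x$.

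## 2 The Exponential Map

### 2.1 Growth Functions and Pullbacks

**Definition 2.1 (Growth Functions).** For $x\in\mathcal M$ and $R>0$, let
$$\lambda_x(R)=\max_{\|\xi\|\le R}\|\mathrm D\,\mathrm{Exp}_x(\xi)\|_2,\qquad J_x(R)=\max_{\|\xi\|\le R}|\det \mathrm D\,\mathrm{Exp}_x(\xi)|.$$
Let $\lambda(R)$ and $J(R)$ be their maxima over $x$.

These quantities do not change when we pass to a Riemannian cover. By the Gauss lemma,
$$1\le J_x(R)\le\lambda_x(R)^{d-1}. \tag{3}$$
We use the test functions $f^0(y)=\frac12\|y\|^2$ and $f^i(y)=y_i$, $1\le i\le n$. Let $L_H^R$ be the smallest constant for which all of them satisfy (2) for all $x$ and all $\|\xi\|\le R$.

**Proposition 2.2.**

(i) *If $f^1,\dots,f^n$ satisfy (1) at $x$, then $\lambda_x$ is bounded by a constant depending only on $L_H$ and $\mathcal M$.*

(ii) *For all $R$, we have $\lambda(R)^2\le C(1+RL_H^R)$.*

*Proof.* For a unit vector $\nu$, Taylor's formula and (1) give
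$$\big|\hat f^i_x(\xi+\nu)-\hat f^i_x(\xi-\nu)-2\langle\nabla\hat f^i_x(\xi),\nu\rangle\big|\le L_H/3 .$$
The functions $\hat f_x^i$ are bounded and are the components of $\mathrm{Exp}_x$. This proves (i). For (ii), differentiate $\hat f^0_x=\frac12\sum_{i\ge1}(\hat f_x^i)^2$ twice:
$$\|\mathrm D\,\mathrm{Exp}_x(\xi)[\nu]\|^2=\langle\nabla^2\hat f_x^0(\xi)[\nu],\nu\rangle-\sum_{i\ge1}\hat f_x^i(\xi)\langle\nabla^2\hat f_x^i(\xi)[\nu],\nu\rangle .$$
For $\|\xi\|\le R$, each Hessian on the right has norm at most $C+RL_H^R$. ∎

Our positive results use Duhamel's formula for the matrix exponential:
$$\frac{d^k}{dt^k}e^{L+tN}\Big|_{t=0}=k!\int_{\substack{s_0+\dots+s_k=1\\ s_i\ge0}}e^{s_0L}Ne^{s_1L}\cdots Ne^{s_kL}\,ds_1\cdots ds_k. \tag{4}$$
If $L$ is skew-adjoint, the right side has norm at most $\|N\|_2^k$, however large $L$ is.

### 2.2 Results from Riemannian Geometry

Let $a(v,t)=t^{d-1}|\det\mathrm D\,\mathrm{Exp}_x(tv)|$ for a unit vector $v$ at $x$. This is the volume density in polar coordinates.

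**Lemma 2.3 (Berger–Kazdan Inequality [5, Appendices D and E], [12]).** *There is $\beta_d>0$ such that every unit speed minimizing geodesic $\gamma_v|_{[0,t]}$ in a complete $d$-dimensional manifold satisfies*
$$\int_0^t\!\!\int_0^{t-s}a(\phi_sv,\tau)\,d\tau\,ds\ge\beta_d\,t^{d+1}.$$

**Lemma 2.4 (Bounded Distance Theorem [7]).** *Let $\widehat{\mathcal M}$ be a connected regular cover of $\mathcal M$ with deck group $\mathbb Z^b$. There is a norm $\|\cdot\|_{\rm st}$ on $\mathbb R^b$ such that*
$$\|g\|_{\rm st}\le\mathrm{dist}(y,gy)\le\|g\|_{\rm st}+C,\qquad\forall y\in\widehat{\mathcal M},\ g\in\mathbb Z^b.$$

**Lemma 2.5 (Volume Growth [3, 13, 15]).** *Let $B(R)$ be the ball of radius $R$ about a fixed point of $\widetilde{\mathcal M}$. If $\pi_1(\mathcal M)$ has no nilpotent subgroup of finite index, then $\mathrm{vol}\,B(R)/R^k\to\infty$ for every $k$. If it has one, whose lower central quotients have ranks $r_1,r_2,\dots$, then $\mathrm{vol}\,B(R)$ is comparable to $R^Q$ for $R\ge1$, where $Q=\sum_i i\,r_i$.*

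**Lemma 2.6 (Asymptotic Cone [22]).** *Suppose that $\pi_1(\mathcal M)$ is torsion-free and nilpotent. As $T\to\infty$, the spaces $(\widetilde{\mathcal M},\mathrm{dist}/T)$ converge in the pointed Gromov–Hausdorff sense to a Carnot group $\mathbb G$ with Lie algebra $\mathfrak g_1\oplus\mathfrak g_2\oplus\cdots$. The limit distance is the left-invariant Carnot–Carathéodory distance of a norm on $\mathfrak g_1$. The group $\mathbb G$ is abelian only if $\pi_1(\mathcal M)$ is.*

## 3 Rigidity of Globally Lipschitz Pullbacks

### 3.1 The Basic Growth Gap

**Theorem 3.1.** *Let $b$ be the first Betti number of $\mathcal M$. Suppose that one of the following holds:*

(a) $\liminf_{R\to\infty}J(R)/R^2=0$;

(b) *$J_x(R)=o(R)$ for all $x$ in a set of positive measure.*

*Then $b\le d$, and if $b=d$ then $\mathcal M$ is a flat torus.*

We may assume $b\ge1$. Let $\widehat{\mathcal M}$ be the cover with deck group $H_1(\mathcal M,\mathbb Z)/\text{torsion}=\mathbb Z^b$, and let $F$ be a bounded Borel fundamental domain. Let $\Sigma$ be the unit sphere of the norm dual to $\|\cdot\|_{\rm st}$.

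**Definition 3.2 (Calibration).** A *calibration of class* $c\in\Sigma$ is a $1$-Lipschitz function $u$ on $\widehat{\mathcal M}$ with $u(gy)=u(y)+c(g)$ for all $y$ and $g$.

Every class has a calibration. For a fixed point $o$, take $u(y)=\inf_g\{c(g)+\mathrm{dist}(go,y)\}$, which is finite by Lemma 2.4.

**Lemma 3.3 (Calibrations Have Unit Gradient).** *Under (a) or (b), every calibration satisfies $\|\mathrm{grad}\,u\|=1$ almost everywhere.*

The idea is as follows. A geodesic along which $u$ increases at nearly unit rate spends only a bounded time where the gradient is short. By periodicity, however, a fixed proportion of the endpoints of such geodesics lie there. Each of the two endpoints therefore contributes a factor $R$ to the Jacobian.

*Proof.* Let $u$ have class $c$. Set $\psi=1-\|\mathrm{grad}\,u\|$ where $u$ is differentiable, and $\psi=0$ elsewhere. This is a nonnegative Borel function that descends to $\mathcal M$. Suppose that $\int_{\mathcal M}\psi>0$.

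Define the defect $e(y,z)=\mathrm{dist}(y,z)-u(z)+u(y)$. It is nonnegative, and additive along minimizing geodesics. On any unit speed geodesic $\gamma$, we have $\psi(\gamma(s))\le1-(u\circ\gamma)'(s)$ for almost every $s$. Hence every minimizing segment satisfies
$$\int_0^t\psi(\gamma(s))\,ds\le e(\gamma(0),\gamma(t)). \tag{5}$$

In case (a), let $E=\mathcal M$ and $\chi=\psi$. In case (b), Egorov's theorem gives a Borel set $E$ of positive measure on which $J_x(T)/T\to0$ uniformly along the integers, and we let $\chi$ be its indicator. In both cases put $J_E(T)=\sup_{x\in E}J_x(T)$.

Write $e_0(h)=\|h\|_{\rm st}-c(h)$. By Lemma 2.4, there is $C_0>0$ such that
$$|\mathrm{dist}(y,z)-\|h\|_{\rm st}|\le C_0,\qquad|e(y,z)-e_0(h)|\le C_0 \tag{6}$$
whenever $y\in F$, $z\in gF$ and $h\in g+[0,1)^b$. Fix $K=2C_0$ and let $T\ge8C_0$.

Call a geodesic segment *admissible* if its lift to $\widehat{\mathcal M}$ is minimizing, has length at most $T$, and has defect at most $K$. Subsegments of admissible segments are admissible. Let $\mathcal S$ be the set of $(v,t)\in S\mathcal M\times[0,T]$ with $\gamma_v|_{[0,t]}$ admissible, and let $\mathcal S'$ be its part with $t\ge T/2$. Define
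$$V=\int_{\mathcal S}a(v,t)\,dv\,dt,\qquad V'=\int_{\mathcal S'}\chi(\gamma_v(0))\,\psi(\gamma_v(t))\,a(v,t)\,dv\,dt .$$
Note that $0<V<\infty$.

**[Step 1.]** *To show:* $V'\ge\kappa V$, with $\kappa>0$ independent of $T$.

By polar coordinates, $V$ is the volume of the set of pairs $(y,z)\in F\times\widehat{\mathcal M}$ with $\mathrm{dist}(y,z)\le T$ and $e(y,z)\le K$. Likewise, $V'$ is the integral of $\chi(y)\psi(z)$ over those pairs that also have $\mathrm{dist}(y,z)\ge T/2$. Let
$$P=\{h\in\mathbb R^b:\|h\|_{\rm st}\le2T,\ e_0(h)\le2K\}.$$
By (6), $V\le\mathrm{vol}(\mathcal M)^2\,\mathrm{vol}(P)$.

Choose $h_0$ with $c(h_0)=\|h_0\|_{\rm st}=1$, and set $P'=\frac34Th_0+\frac1{16}P$. Since $e_0$ is sublinear, every $h\in P'$ satisfies
$$\tfrac58T\le\|h\|_{\rm st}\le\tfrac78T,\qquad e_0(h)\le K/8 .$$
If $g+[0,1)^b$ meets $P'$, then by (6) all of $F\times gF$ contributes to $V'$. There are at least $\mathrm{vol}(P')=16^{-b}\mathrm{vol}(P)$ such $g$. So we may take
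$$\kappa=16^{-b}\,\mathrm{vol}(\mathcal M)^{-2}\int_{\mathcal M}\chi\int_{\mathcal M}\psi .$$

**[Step 2.]** *To show:* $V'/V\to0$ along a sequence of values of $T$.

Let $I=\int_{\mathcal S'}\chi(\gamma_v(0))\psi(\gamma_v(t))\,dv\,dt$, so that $V'\le T^{d-1}J_E(T)\,I$. Lemma 2.3 gives
$$\beta_d\Big(\frac T2\Big)^{d+1}I\le\int_{\mathcal S}\chi(\gamma_v(0))\,\psi(\gamma_v(t))\int_0^t\!\!\int_0^{t-s}a(\phi_sv,\tau)\,d\tau\,ds\,dv\,dt .$$
Substitute $w=\phi_sv$ and $s'=t-s-\tau$. This preserves the measure, and $(w,\tau)\in\mathcal S$. For fixed $(w,\tau)$, let $s_-$ and $s_+$ be the largest numbers for which $\gamma_w|_{[-s_-,0]}$ and $\gamma_w|_{[\tau,\tau+s_+]}$ are admissible. The right side is then at most
$$\int_{\mathcal S}a(w,\tau)\Big(\int_0^{s_-}\chi(\gamma_w(-s))\,ds\Big)\Big(\int_0^{s_+}\psi(\gamma_w(\tau+s'))\,ds'\Big)\,dw\,d\tau .$$
By (5), the second bracket is at most $K$. The first is at most $K$ in case (a), and at most $T$ in case (b). Therefore
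$$\frac{V'}V\le\frac{2^{d+1}K^2}{\beta_d}\frac{J(T)}{T^2}\ \text{ in case (a)},\qquad \frac{V'}V\le\frac{2^{d+1}K}{\beta_d}\frac{J_E(T)}{T}\ \text{ in case (b)}.$$
This proves Step 2, which contradicts Step 1. ∎

**Lemma 3.4 (Calibrated Lines).** *Under (a) or (b), each $c\in\Sigma$ has a unique calibration $u_c$, up to an additive constant. At every $y$ there is a unique unit vector $v=X_c(y)$ with*
$$u_c(\gamma_v(t))=u_c(y)+t,\qquad\forall t\in\mathbb R. \tag{7}$$
*The function $u_c$ is differentiable everywhere, with gradient $X_c$. For fixed $y$, the map $c\mapsto X_c(y)$ is continuous and odd.*

*Proof.* The average of two calibrations of class $c$ is another one. All three have unit gradients almost everywhere, so the gradients agree almost everywhere. This proves uniqueness.

Let $\mathcal Q_tu(y)$ be the maximum of $u$ over the closed ball of radius $t$ about $y$. The Hausdorff distance between two balls of equal radius is at most the distance between their centers. Thus $\mathcal Q_tu_c$ is a calibration of class $c$, and $\mathcal Q_tu_c=u_c+k(t)$ with $0\le k(t)\le t$. Since $\mathcal Q_{t+s}=\mathcal Q_t\mathcal Q_s$, we have $k(t)=k_0t$. Now
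$$c(g)\le k_0\,\mathrm{dist}(y,gy)\le k_0(\|g\|_{\rm st}+C),\qquad\forall g\in\mathbb Z^b,$$
and $c$ has dual norm $1$. Hence $k_0=1$.

The same holds for $-u_c$, which has class $-c$. So for every $t>0$ there are points $z_\pm(t)$ at distance $t$ from $y$ with $u_c(z_\pm(t))=u_c(y)\pm t$. Any minimizing segment from such a point $z_-(s)$ to $y$, followed by any minimizing segment from $y$ to such a point $z_+(t)$, is minimizing because $u_c$ is $1$-Lipschitz. It therefore has no corner. All these segments have the same velocity at $y$, which gives (7) and the uniqueness of $v$. Differentiability follows from
$$u_c(z_+)-\mathrm{dist}(\cdot,z_+)\le u_c\le u_c(z_-)+\mathrm{dist}(z_-,\cdot).$$
For small $t$, both bounds are smooth near $y$ and agree there to first order.

Clearly $X_{-c}=-X_c$. Finally, let $c_j\to c$ and normalize $u_{c_j}(y)=0$. By Arzelà–Ascoli and uniqueness, $u_{c_j}\to u_c$ locally uniformly. Every limit point of $X_{c_j}(y)$ then satisfies (7), and so equals $X_c(y)$. ∎

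*Proof of Theorem 3.1.* For each $y$, Lemma 3.4 gives an odd continuous map from a $(b-1)$-sphere to the unit sphere at $y$. The Borsuk–Ulam theorem gives $b\le d$. If $b=d$, the map is onto, since otherwise it would omit a pair $\pm v$ and project to an odd map into a $(d-2)$-sphere. By (7), every geodesic of $\widehat{\mathcal M}$ is then minimizing.

We finish with the argument of Burago and Ivanov [8], which we include because $\mathcal M$ is not assumed to be a torus. John's ellipsoid theorem provides finitely many $c_i\in\Sigma$ and weights $\mu_i>0$ with
$$\sum_i\mu_i=d,\qquad\|h\|_{\rm st}^2\le\sum_i\mu_ic_i(h)^2\quad\forall h\in\mathbb R^d .$$
Define $\varphi_i(v)=\langle X_{c_i},v\rangle$ on $S\mathcal M$, and let $\bar\varphi_i$ be its Birkhoff average. If a lifted geodesic starts in $F$ and lies in $g_tF$ at time $t$, then
$$\|g_t\|_{\rm st}=t+\mathcal O(1),\qquad c_i(g_t)=\int_0^t\varphi_i(\phi_sv)\,ds+\mathcal O(1).$$
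Hence $\sum_i\mu_i\bar\varphi_i^2\ge1$ almost everywhere. For the normalized Liouville measure we have $\|\varphi_i\|_{L^2}^2=1/d$, and $\bar\varphi_i$ is an orthogonal projection of $\varphi_i$. Thus
$$1\le\sum_i\mu_i\|\bar\varphi_i\|_{L^2}^2\le\sum_i\mu_i\|\varphi_i\|_{L^2}^2=1,$$
and $\varphi_i=\bar\varphi_i$ almost everywhere.

It follows that $u_{c_i}$ is affine along almost every geodesic, and by continuity along all of them. So $u_{c_i}(\mathrm{Exp}_y\xi)=u_{c_i}(y)+\langle X_{c_i}(y),\xi\rangle$. In particular $u_{c_i}$ is smooth and $X_{c_i}$ is parallel. We can choose $d$ linearly independent $c_i$. Their fields are independent too, because a combination of the $u_{c_i}$ with nonzero class is not constant. A compact manifold with a parallel frame is a flat torus. ∎

Neither exponent in Theorem 3.1 can be raised. The following proposition is proved in Appendix A.

**Proposition 3.5 (Optimality).** *Let $d\ge2$ and $\epsilon>0$.*

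(i) *Some non-flat $d$-torus has $J_x(R)=\mathcal O(R)$ for every $x$ in a nonempty open set.*

(ii) *Some non-flat real analytic $d$-torus has $J(R)=\mathcal O(R^{2+\epsilon})$.*

### 3.2 Aspherical Manifolds

**Theorem 3.6.** *Let $\mathcal M$ be aspherical and not flat. Then:*

(i) *$\limsup_{R\to\infty}J_x(R)/R>0$ for almost every $x$;*

(ii) $J(R)/R\to\infty$;

(iii) *$\liminf_{R\to\infty}J(R)/R^2>0$, except possibly when $\pi_1(\mathcal M)$ has polynomial growth of degree exactly $d+1$.*

*Proof.* The ball of radius $R$ about a lift of $x$ has volume at most $CR^dJ_x(R)$. By Lemma 2.5, all three claims hold unless $\pi_1(\mathcal M)$ is virtually nilpotent with $Q\le d+1$.

Pass to a finite cover whose fundamental group $\Gamma$ is torsion-free and nilpotent. By Malcev's theorem, $\Gamma$ is a lattice in a simply connected nilpotent Lie group $N$. The compact manifolds $\mathcal M$ and $\Gamma\backslash N$ are homotopy equivalent, so $d=\dim N=\sum_ir_i\le Q$. If $Q=d$, then $\Gamma=\mathbb Z^d$, and Theorem 3.1 gives all three claims.

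If $Q=d+1$, the volume bound gives (i), and only (ii) remains. In this case $r_2=1$ and $r_i=0$ for $i\ge3$. Thus $N=\mathbb R^{d-1}\times\mathbb R$, with product
$$(h,z)(h',z')=(h+h',\,z+z'+\omega(h,h'))$$
for a nonzero skew form $\omega$. A smooth homotopy equivalence lifts to an equivariant map $(h,z):\widetilde{\mathcal M}\to N$, which is a quasi-isometry. The forms $dh$ and $dz-\omega(h,dh)$ descend to $\mathcal M$ and are therefore bounded.

By Birkhoff's theorem, along almost every geodesic we have $h(t)=t\varrho+m(t)$, where $\varrho$ is constant, $m(t)=o(t)$, and $\dot m$ is bounded. Integrating the term $s\,\omega(\varrho,\dot m(s))$ by parts, we obtain
$$z(t)=\int_0^t\omega(h,\dot h)\,ds+\mathcal O(t)=o(t^2). \tag{8}$$

Let $F$ now be a bounded fundamental domain in $\widetilde{\mathcal M}$, and fix a small $\delta>0$. For large $R$, the box $\{\|h\|\le\delta R,\ \delta^2R^2\le z\le2\delta^2R^2\}$ contains at least $R^{d+1}/C$ elements $g\in\Gamma$. For each of them, every point of $gF$ is within distance $R$ of every point of $F$, and has $z\ge\delta^2R^2/2$.

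Let $U_R$ be the set of unit vectors over $F$ whose geodesics reach $\{z\ge\delta^2R^2/2\}$ by time $R$. Polar coordinates give
$$R^{d+1}\le CR^dJ(R)\,\mathrm{vol}(U_R).$$
By (8) and dominated convergence, $\mathrm{vol}(U_R)\to0$. This proves (ii). ∎

We can now answer our question for aspherical manifolds.

**Theorem 3.7 (Global Lipschitz Continuity and Flatness).** *For aspherical $\mathcal M$, the following are equivalent:*

(i) *$\mathcal M$ is flat;*

(ii) *every smooth $f$ satisfies (1), with $L_H$ independent of $x$;*

(iii) *at every $x$ in a set of positive measure, every linear $f$ satisfies (1) with some constant $L_H(x,f)$.*

*Proof.* If $\mathcal M$ is flat, then $f$ lifts to a smooth periodic function on $\mathbb R^d$. Each $\hat f_x$ is this function composed with a Euclidean isometry, which gives (ii). Clearly (ii) implies (iii). Under (iii), Proposition 2.2(i) and (3) show that $J_x$ is bounded for each $x$ in a set of positive measure. Theorem 3.6(i) then gives flatness. ∎

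We also obtain lower bounds for the local constants of [25].

**Corollary 3.8.** *On a non-flat $d$-torus, $L_H^R\ge R^{(5-d)/(d-1)}/C$ for all large $R$. Let $\mathcal M$ be a torus with $d\le4$, or an aspherical manifold with $d\le3$. Then every polynomial of degree at most two satisfies (2), uniformly in $x$, if and only if $\mathcal M$ is flat.*

*Proof.* By (3) and Proposition 2.2(ii), $J(R)^{2/(d-1)}\le C(1+RL_H^R)$. On a non-flat torus, Theorem 3.1 gives the stated bound, which tends to infinity for $d\le4$. On a non-flat aspherical manifold with $d\le3$, Theorem 3.6(ii) gives $L_H^R\to\infty$. The converse is part of Theorem 3.7. ∎

For example, a compact surface in $\mathbb R^3$ is never flat. Hence $L_H^R$ grows at least like $R^3$ on every smooth torus in $\mathbb R^3$.

### 3.3 The Possible Fundamental Groups

We now drop the assumption that $\mathcal M$ is aspherical. The groups that occur turn out to be the same as for compact manifolds of nonnegative curvature [10, 24].

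**Theorem 3.9.** *A group is the fundamental group of some $\mathcal M$ on which every smooth $f$ satisfies (1), uniformly in $x$, if and only if it is finitely generated and has an abelian subgroup of finite index.*

*Proof.* Suppose first that $\mathcal M$ has the property. By Proposition 2.2(i), all exponential maps of $\widetilde{\mathcal M}$ are $\Lambda$-Lipschitz for a single constant $\Lambda$. By Lemma 2.5, after passing to a finite cover, $\pi_1(\mathcal M)$ is torsion-free and nilpotent. Suppose that it is not abelian.

**[Step 1.]** *To show:* if $\gamma:[0,3T]\to\widetilde{\mathcal M}$ is a unit speed geodesic and $\mathrm{dist}(\gamma(T),y)<2T$, then
$$\mathrm{dist}(y,\gamma)^2\le18\Lambda^2T\,\big(T+\mathrm{dist}(\gamma(T),y)-\mathrm{dist}(\gamma(0),y)\big). \tag{9}$$

We may assume that $y$ is not on $\gamma$. Let $\ell(s)=\mathrm{dist}(\gamma(s),y)$ for $0\le s\le T$. The function $s+\ell(s)$ is nondecreasing, so it lies in $[0,3T]$. Let $w$ be the initial direction of a minimizing geodesic from $\gamma(s)$ to $y$. For almost every $s$, the first variation formula gives $\|\dot\gamma(s)-w\|^2=2(1+\ell'(s))$.

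The points $\gamma(s+\ell(s))$ and $y$ are the images of $\ell(s)\dot\gamma(s)$ and $\ell(s)w$ under $\mathrm{Exp}_{\gamma(s)}$. Hence $\mathrm{dist}(y,\gamma)^2\le18\Lambda^2T^2(1+\ell'(s))$. Integrating over $[0,T]$ gives (9).

**[Step 2.]** *To show:* inequality (9) holds along a suitable one-parameter subgroup of the group $\mathbb G$ in Lemma 2.6.

A norm is differentiable almost everywhere. We can therefore choose a unit vector $h\in\mathfrak g_1$ with $[h,\mathfrak g_1]\ne0$ at which the norm has a derivative $c$. The functional $c$ extends to a $1$-Lipschitz homomorphism $\mathbb G\to\mathbb R$, so $\exp(3h)$ is at distance $3$ from the identity. A subsequential limit of minimizing geodesics of $\widetilde{\mathcal M}$ gives a geodesic $\gamma:[0,3]\to\mathbb G$ between these two points. Since (9) is invariant under scaling, $\gamma$ satisfies it with $T=1$. Also $c(\gamma(t))=t$.

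Let $h'\in\mathfrak g_1$ be any unit vector with $c(h')=1$, and put $y=\gamma(1)\exp(h')$. The right side of (9) vanishes, so $y$ lies on $\gamma$. As $c(y)=2$, we get $y=\gamma(2)$. There is thus only one such $h'$, namely $h$. The left-trivialized velocity of $\gamma$ is such a vector almost everywhere, so $\gamma(t)=\exp(th)$.

**[Step 3.]** *To show:* this is impossible.

Choose $k\in\mathfrak g_1$ with $[k,h]\ne0$. After subtracting a multiple of $h$, we may assume $c(k)=0$. For small $\delta>0$, let
$$y_\delta=\exp(h)\exp\big(\tfrac12(h+\delta k)\big)\exp\big(\tfrac12(h-\delta k)\big).$$
Differentiability of the norm gives $\mathrm{dist}(\gamma(1),y_\delta)\le1+o(\delta)$. Also $\mathrm{dist}(\gamma(0),y_\delta)\ge c(y_\delta)=2$. By (9), $\mathrm{dist}(y_\delta,\gamma)^2=o(\delta)$.

On the other hand, by the Baker–Campbell–Hausdorff formula, the $\mathfrak g_2$-component of $\log(\gamma(t)^{-1}y_\delta)$ equals $\frac\delta4[k,h]$ for every $t$. By homogeneity under dilations, this component has size at most $C\,\mathrm{dist}(\gamma(t),y_\delta)^2$. This is a contradiction.

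For the converse we use the manifolds of [24]. A finitely generated virtually abelian group $\Gamma$ has a normal subgroup $\mathbb Z^m$ of finite index, and acts properly and cocompactly by isometries on $\mathbb R^m$. Embed $\Gamma/\mathbb Z^m$ in some $\mathrm{SU}(l)$, $l\ge2$, with a bi-invariant metric. The diagonal action on $\mathbb R^m\times\mathrm{SU}(l)$ is free, and its compact quotient has fundamental group $\Gamma$.

On the cover, the exponential map at $(x,U)$ is $(\xi,U\Omega)\mapsto(x+\xi,Ue^\Omega)$. By (4), its derivatives of orders one to three are uniformly bounded. The lift of $f$ is $\mathbb Z^m$-periodic, so its derivatives are bounded too. The chain rule gives (1). ∎

## 4 The Case of Stiefel Manifolds

Equip $\mathrm{St}_{n,r}=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$ with the Euclidean metric. Let $G$, $\ell_f$ and $\ell_H$ bound the operator norms of the first, second and third Euclidean derivatives of $f$ on $\mathrm{St}_{n,r}$. For the polar retraction, [25] proves (2) with the constant $13.66G+12.55\ell_f+4\ell_H$. The exponential map satisfies (1) with a constant of the same form.

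**Proposition 4.1.** *For the exponential map of $\mathrm{St}_{n,r}$, condition (1) holds at every point with $L_H=13.5G+57.3\ell_f+27\ell_H$.*

*Proof.* For a tangent vector $Z$ at $X$, the matrices $\Omega=ZX^\top-XZ^\top$ and $A=X^\top Z$ are skew-symmetric. Hence $L_Z[Y]=\Omega Y-YA$ is a skew-adjoint operator that depends linearly on $Z$.

We have $L_Z[X]=Z$ and $L_Z[Z]=-XZ^\top Z$. The curve $Y(t)=e^{tL_Z}[X]=e^{t\Omega}Xe^{-tA}$ therefore has initial velocity $Z$. Its acceleration is $-Y(t)e^{tA}Z^\top Ze^{-tA}$, which is normal to the manifold. This verifies the known formula $\mathrm{Exp}_X(Z)=e^{L_Z}[X]$; see [17].

Let $V$ be a unit tangent vector at $X$. Then $\|L_V[Y]\|_F\le3$ for $Y\in\mathrm{St}_{n,r}$. Also $\|L_V\|_2\le3/\sqrt2$, because $\|S\|_2\le\|S\|_F/\sqrt2$ for real skew-symmetric $S$. By (4), the first three derivatives of $t\mapsto\mathrm{Exp}_X(Z+tV)$ have norms at most $3$, $9/\sqrt2$ and $27/2$. The chain rule gives
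$$|\mathrm D^3\hat f_X(Z)[V,V,V]|\le\tfrac{27}2G+\tfrac{81}{\sqrt2}\ell_f+27\ell_H .$$
A symmetric trilinear form on a Euclidean space attains its norm on the diagonal, so (1) follows. ∎

## 5 Conclusion

For the exponential map, global Lipschitz continuity of the pullback Hessians is a strong geometric condition. It holds on Stiefel manifolds, forces the fundamental group to be virtually abelian, and characterizes the flat metrics among all metrics on aspherical manifolds. Outside such special geometries, an analysis based on (1) has to restrict the size of the tangent vectors, as [25] does, or use another retraction.

Three points remain unsettled. We do not know whether the weaker condition (2) forces flatness beyond the dimensions in Corollary 3.8. We do not know whether the exception in Theorem 3.6(iii) is needed. Finally, we do not know whether a single base point suffices in Theorem 3.7(iii).

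## A Proof of Proposition 3.5

Taking a product with a flat torus does not change $J_x$, so we may assume $d=2$. On $(\mathbb R/2\pi\mathbb Z)^2$, consider the metric
$$(1+W(q))(dq^2+d\theta^2),$$
where $W$ is smooth and nonconstant, and $0\le W\le1$. It is not flat, since $\log(1+W)$ is not harmonic.

**[Step 1.]** *Reduction to a scalar equation.* By the Maupertuis principle, the geodesics are the solutions of
$$\ddot q=\tfrac12W'(q),\qquad\ddot\theta=0,\qquad\dot q^2+\dot\theta^2=1+W(q),$$
with arc length $ds=(1+W)\,dt$. In particular $t\le s\le2t$. Let $y$ solve
$$\ddot y=\tfrac12W''(q(t))\,y,\qquad y(0)=0,\quad\dot y(0)=1. \tag{10}$$
The derivatives of $q(t)$ and $\theta(t)$ with respect to the initial angle are bounded by $\sqrt2|y(t)|$ and $\sqrt2\,t$. Reparametrization does not change the normal component of this variation, whose length is $a(v,s)$. Therefore
$$|\det\mathrm D\,\mathrm{Exp}_x(sv)|\le C(1+|y(t)|/t). \tag{11}$$
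Write $p=\dot q$ and $p_0=p(0)$. The function $p$ solves the differential equation in (10), and $|p|\le\sqrt2$. The energy $H=p^2-W(q)\in[-1,1]$ is constant.

**[Step 2.]** *Proof of (i).* Let $W$ vanish on an open interval, and let $q(0)$ lie in it at distance $\delta>0$ from its boundary. If $|p_0|t\le\delta$, then $y(t)=t$. Otherwise $p^2=p_0^2+W\ge p_0^2>0$, and
$$|y(t)|=\Big|p_0\,p(t)\int_0^tp^{-2}\Big|\le\frac{\sqrt2\,t}{|p_0|}\le\frac{\sqrt2\,t^2}\delta .$$
By (11), $J_x(R)=\mathcal O(R)$.

**[Step 3.]** *Proof of (ii).* Take $W=\sin^{2k}q$ with $k\ge2$. Constants may now depend on $k$. We show that $|y(T)|\le CT^{3+2/(k-1)}$ for $T\ge1$, uniformly over all geodesics. By continuity, we may assume that $q$ is not constant.

Put $\rho=(p^2+W)^{1/2}>0$ and $w=\rho^{1-1/k}$. Then $|W'|\le Cw\rho$ and $|W''|\le Cw^2$. Since $\rho\dot\rho=pW'$, we also have $|\dot w|\le C_1w^2$. The vectors $Y=(wy,\dot y)$ and $Y_0=(wp,\dot p)$ both solve $\dot Y=BY$, where
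$$B=\begin{pmatrix}\dot w/w&w\\ W''/(2w)&0\end{pmatrix},\qquad\|B\|_2\le Cw .$$
Let $\nu=\|Y_0\|>0$, and write $Y=\alpha Y_0+\beta Y_0^\perp$, where $\perp$ is rotation by a right angle. The Wronskian $p\dot y-\dot py$ equals $p_0$, so $\beta=wp_0/\nu^2$.

Differentiating the decomposition and pairing with $Y_0$ gives $|\dot\alpha|\le2\|B\|_2|\beta|$. Also $|\alpha(0)|\le1/\nu(0)$. The first component of $Y$ now yields
$$|y(T)|\le|p(T)|\Big(\frac1{\nu(0)}+C|p_0|\int_0^T\frac{w^2}{\nu^2}\,dt\Big)+\frac{|p_0|}{\nu(T)}. \tag{12}$$

Suppose that $H\le-\frac12$. Then $W\ge\frac12$ along the orbit, so $w$ is comparable to $1$ and $(W')^2$ is comparable to $1-W$. Thus $\nu^2$ is comparable to $p^2+1-W=1+H$. Since $p^2\le1+H$, (12) gives $|y(T)|\le CT$.

Suppose that $H>-\frac12$. Then $\nu\ge w\rho/C$. Indeed, where $W\ge\frac34$ we have $p^2\ge\frac14$. Where $W\le\frac34$ we have $|\dot p|\ge W^{1-1/(2k)}/C$, and one of $p^2$ and $W$ is at least $\rho^2/2$. Since $1/w$ is $C_1$-Lipschitz in time, two cases remain.

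- If $1/w\ge(C_1+1)T$ somewhere on $[0,T]$, then $w\le1/T$ on the whole interval. Hence $|W''|\le C/T^2$, and Gronwall's inequality applied to (10) gives $|y(T)|\le CT$.
- Otherwise $1/w\le CT$ and $1/\rho\le CT^{k/(k-1)}$ on $[0,T]$. Then (12) gives $|y(T)|\le CT^{1+2k/(k-1)}=CT^{3+2/(k-1)}$.

By (11), $J(R)=\mathcal O(R^{2+2/(k-1)})$. Choosing $k\ge1+2/\epsilon$ completes the proof. ∎
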